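# Variational Bayes variable selection with a diverging number of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ormerod, You and Müller (2017) proved that their variational Bayes algorithm for the Bernoulli-Gaussian linear model selects the true model at an exponential rate when the number of predictors $p$ is fixed. They left open the cases where $p$ diverges or exceeds the sample size $n$. We treat both cases without changing the updates. For Gaussian designs, their starting value succeeds when $p/n$ stays below one and traps the algorithm at the full model when $p/n$ stays above one. We then give two starting values under which the exponential rate and correct standard errors persist for nearly exponentially large $p$. One does not use the data. The other needs only a lower sparse eigenvalue bound on the design correlations. The noise variance and sparsity are unknown, and no assumption is made on the optimization error. For independent Gaussian predictors the required signal strength is optimal, including its constant.

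**Keywords and phrases:** Mean field variational Bayes, Bernoulli-Gaussian model, coordinate ascent, selection consistency.

## 1. Introduction

Bayesian variable selection requires a posterior distribution over $2^p$ models. Mean field variational Bayes (VB) replaces this distribution by a factorized one, found by coordinate ascent on a lower bound for the marginal likelihood [2, 11]. The lower bound is not concave, so good properties of its maximizer need not be shared by the quantities that are computed.

Ormerod, You and Müller [11] analyzed the computed quantities directly. Their Main Result 2 shows that the iterates, started from the full model, give consistent estimates with correct standard errors, and that the inclusion probabilities approach the true model exponentially fast in $n$. It assumes that $p$ and the true coefficients are fixed, and that the prior inclusion probability $\rho$ satisfies $n\rho\to0$. Their conclusion poses diverging $p$, and $p>n$, as open problems. For the same algorithm we establish the following, where $s$ is the size of the true model.

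(i) From the full model, these conclusions extend to $p$ proportional to $n$, diverging $s$, and coefficients of order $\sqrt{(\log p)/n}$. They hold uniformly over iterations. For fixed $p$, the condition $n\rho\to0$ weakens to $\rho\to0$.

(ii) The range of $p/n$ in (i) is sharp. Beyond $p/n=1$, every inclusion probability stays exponentially close to one forever.

(iii) For independent Gaussian predictors, one run from a different data-free start restores the conclusions for $\log p=o(n)$.

(iv) For correlated predictors, they hold after a short stepwise search on the lower bound. At bounded signal-to-noise ratio, the sample size requirement is $s\log p=o(n)$ when $p\ge n$.

The closest high-dimensional result on VB iterates is that of Huang, Wang and Liang [7], for a different algorithm. They allow exponentially large $p$, but require the column spaces of the relevant and irrelevant predictors to meet only at zero. This fails almost surely for a Gaussian design once $p-s\ge n$. They also require the coefficients to exceed $n^{-1/2}$ by a power of $n$. You et al. [16] obtain selection rates for a collapsed algorithm, and Pati [12] studies local stability of coordinate ascent for $p\le n$.

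Other work assumes that the optimization succeeds. Ray and Szabó [13] prove contraction for the global optimizer. Huang, Zhang and Zhang [6] bound estimation error and the $F_1$-score when the optimization gap is $O(s\log p)$. Li, Golub and Lu [8] obtain selection consistency when both $s$ and the gap are $o_p(\log p)$. These three results take the noise variance as known.

Several of our ideas have earlier sources. Showing that closeness to the truth passes from one cycle to the next is the strategy of [11]. The start in (iii) makes the first cycle resemble marginal screening [4, 5]. Greedy search on a variational bound appears in [10, 11], and our analysis of it draws on arguments for stepwise and local search [15, 18] and for sparse local minimizers [17]. The optimal signal threshold is familiar from the frequentist literature [1, 5, 9]. Our contribution there is that the VB iterates attain it.

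Section 2 recalls the algorithm. Section 3 covers (i) and (ii), Section 4 covers (iii) and (iv), and Section 5 concludes. Derivations and proofs are in the appendices.

## 2. Bayesian linear model selection

The Bernoulli-Gaussian model is
$$
y\mid\beta,\sigma^2,\gamma\sim N(X\Gamma\beta,\sigma^2I),\quad \sigma^2\sim\text{Inverse-Gamma}(A,B),\quad \beta_j\sim N(0,\sigma_\beta^2),\quad \gamma_j\sim\text{Bernoulli}(\rho),
$$
where $X$ is $n\times p$ with columns $X_j$ and $\Gamma=\operatorname{diag}(\gamma)$. The constants $A,B,\sigma_\beta^2>0$ are fixed, while $\lambda=\operatorname{logit}(\rho)$ may depend on $n$.

The approximation $q(\beta)q(\sigma^2)\prod_jq(\gamma_j)$ is described by $q(\beta)=N(\mu,\Sigma)$, $\tau=\mathbb E_q(\sigma^{-2})$ and $w_j=q(\gamma_j=1)$. These are updated as follows, with $\odot$ the entrywise product and $\operatorname{expit}=\operatorname{logit}^{-1}$.

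**Algorithm 1** ([11]). *Given $w^{(1)}$ and $\tau^{(0)}$, repeat for $t=1,2,\dots$*

1. Set $w=w^{(t)}$, $W=\operatorname{diag}(w)$ and $G=(X^\top X)\odot\{ww^\top+W(I-W)\}$.
2. Set $\Sigma=\Sigma^{(t)}=(\tau^{(t-1)}G+\sigma_\beta^{-2}I)^{-1}$ and $\mu=\mu^{(t)}=\tau^{(t-1)}\Sigma WX^\top y$.
3. Set $\tau^{(t)}=(2A+n)/[2B+\|y\|^2-2y^\top XW\mu+\operatorname{tr}\{G(\mu\mu^\top+\Sigma)\}]$.
4. Set $w^*=w$. For $j=1,\dots,p$ in turn, replace $w_j^*$ by $\operatorname{expit}(\eta_j)$, where
$$
\eta_j=\lambda+\tau^{(t)}\Big[\mu_jX_j^\top y-\tfrac12\|X_j\|^2(\mu_j^2+\Sigma_{jj})-\sum_{k\ne j}X_j^\top X_kw_k^*(\mu_k\mu_j+\Sigma_{kj})\Big].
$$
5. Set $w^{(t+1)}=w^*$.

We call step 4 a *sweep*.

## 3. Theory

Let $\beta_0$ be the true coefficient vector, with support $S$, indicator vector $\gamma_0$ and complement $N=S^c$. Put $s=\max(|S|,1)$. All of these, and $p$, may vary with $n$. Let $Z$ have columns $Z_j=X_j/\|X_j\|$, and put $R=Z^\top Z$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $c,C$ for positive constants that may change between appearances.

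The effective penalty is $\Lambda=-\lambda$, except in Main Result 4, where it is $\Lambda=-\lambda+\frac12\log n$. We assume:

**(A1)** $y=X\beta_0+\varepsilon$. The errors are independent of $X$ and are independent draws from a fixed law with mean zero and variance $\sigma_0^2>0$. Either $\mathbb Ee^{x\varepsilon_i}\le e^{\nu^2\sigma_0^2x^2/2}$ for all $x$ and some $\nu\ge1$, or $p$ is bounded, in which case we put $\nu=1$.

**(A2)** $cn\le\|X_j\|^2\le Cn$ for all $j$, $s=o(n)$ and $\|X\beta_0\|=o(n)$.

**(A3)** $\lambda\le0$, $\Lambda\to\infty$ and $\Lambda=o(n)$.

**(A4)** The number $K\ge1$ specified in each result is bounded, and for some fixed $\delta>0$,
$$
\Lambda\ge(1+\delta)K^2\log p,\qquad \min_{j\in S}\frac{\|X_j\||\beta_{0j}|}{\sigma_0}\ge(1+\delta)K\big(\sqrt{2\Lambda}+\sqrt{2\log s}\big).
$$

For random $X$, conditions on $X$ need only hold with probability tending to one.

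Let $\hat\beta_S$ be the least squares estimate in the true model, and let $\hat\sigma^2=\|y-X_S\hat\beta_S\|^2/n$. Put $t_n=3+\log^*n$, where $\log^*n$ is the number of times the logarithm must be applied to bring $n$ to at most one. If $\Lambda\ge c\log n$, put $t_n=4$ instead.

**Definition:** A run of Algorithm 1 has the *oracle property* if the following hold with probability tending to one, with remainders uniform in $j$ and $t$.

(a) For all $t\ge2$, $\|w^{(t)}-\gamma_0\|_1\le e^{-c\Lambda}$.

(b) For all $t\ge t_n$, we have $\sum_{j\in N}w_j^{(t)}\le e^{-cn}$, and $1-w_j^{(t)}\le e^{-cn\beta_{0j}^2}$ for $j\in S$. Moreover,
$$
\operatorname{logit}w_j^{(t+1)}=\begin{cases}\lambda+\frac12\tau^{(t)}\|X_j\|^2\hat\beta_j^2+o_p(\sqrt n|\beta_{0j}|),&j\in S,\\[2pt] \lambda-\frac12\tau^{(t)}\|X_j\|^2\sigma_\beta^2+o_p(1),&j\in N.\end{cases}
$$

(c) For all $t\ge t_n$,
$$
\|\mu_S^{(t)}-\hat\beta_S\|=o_p(n^{-1/2}),\quad \frac1{\tau^{(t)}}=\hat\sigma^2+O_p(s/n),\quad \Sigma^{(t)}_{SS}=\{1+o_p(1)\}\sigma_0^2(X_S^\top X_S)^{-1},
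$$
the last in the sense of quadratic forms. Also $\|\mu_N^{(t)}\|_1\le e^{-cn}$, and the entries of $\Sigma^{(t)}-\sigma_\beta^2I$ outside the $S\times S$ block are at most $e^{-cn}$ in absolute value.

Parts (b) and (c) are the counterparts of equations (14) and (15) of [11]. Part (a) gives $q(\gamma=\gamma_0)\to1$ under any stopping rule that completes one cycle.

**Main Result 1** (Proof in Appendix B.1). *Let $w^{(1)}=\mathbf 1$ and fix $\tau^{(0)}>0$. Suppose $R$ is nonsingular, and define*
$$
\frac1{\tau_*}=1-\frac pn+\frac{p}{n\sigma_0^2\tau^{(0)}},\qquad K=\nu(1+2\|R-I\|)\left\{\frac{\max(\tau_*,1/\tau_*)}{\lambda_{\min}(R)}\right\}^{1/2}.
$$
*Under (A1)–(A4), Algorithm 1 has the oracle property.*

**Remark:** The constant $K$ is bounded whenever the eigenvalues of $R$ are bounded away from zero and infinity. Consider the setting of [11], with $p$ and $\beta_0$ fixed, identically distributed errors, and a nonsingular second moment matrix for the predictors. Our tuning conditions then reduce to $\lambda\to-\infty$ and $\lambda/n\to0$.

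**Main Result 2** (Proof in Appendix B.2). *Let $w^{(1)}=\mathbf 1$ and fix $\tau^{(0)}>0$. Suppose that $\|y\|$, $\log p$ and $|\lambda|$ are $o(n)$. Suppose also that $cn\le\|X_j\|^2\le Cn$ and $\lambda_{\min}(X_{-j}X_{-j}^\top)\ge cn$ for all $j$, where $X_{-j}$ omits column $j$. Then there is $c'>0$ such that, for all large $n$,*
$$
w_j^{(t)}\ge1-e^{-c'n}\qquad\text{for every }j\text{ and every }t.
$$

**Remark:** When $p>n$, the matrix $\Sigma$ retains the prior variance on the null space of $X$. At the full model this contributes a positive term of order $n$ to every $\eta_j$, whether or not the predictor is relevant.

**Corollary 1** (Proof in Appendix B.5). *Let the rows of $X$ be independent $N(0,\Psi)$, with the eigenvalues of $\Psi$ in $[c,C]$. Assume (A1), (A3), $\log p=o(|\lambda|)$, $\|\beta_0\|^2=o(n)$ and $\min_{j\in S}|\beta_{0j}|\ge c$. Start from $w^{(1)}=\mathbf 1$ with fixed $\tau^{(0)}$.*

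*If $\limsup p/n<1$, Algorithm 1 has the oracle property. If $\liminf p/n>1$, then with probability tending to one it selects the full model at every iteration.*

## 4. Initialization when $p>n$

The failure in Main Result 2 can be removed by changing the starting value. Our first choice, the *diffuse start*, gives every predictor a tiny inclusion probability and compensates with a large initial precision.

**Main Result 3** (Proof in Appendix B.3). *Let $X$ have independent $N(0,1)$ entries and let $\|\beta_0\|=O(1)$. Take*
$$
w^{(1)}=(np)^{-2}\mathbf 1,\qquad\tau^{(0)}=(np)^4.
$$
*If (A1)–(A4) hold with $K=\max\{\nu,(1+\|\beta_0\|^2/\sigma_0^2)^{1/2}\}$, then Algorithm 1 has the oracle property.*

**Remark:** Suppose $p\to\infty$, $\log p=o(n)$, and the nonzero coefficients are of order $s^{-1/2}$. Taking $-\lambda$ to be a suitable multiple of $\log p$, the result applies as soon as $n\ge Cs\log p$.

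With correlated predictors, marginal associations can hide a relevant variable. We then choose the start using the lower bound, as Section 4 of [11] does. Our search is simpler than theirs, since $\rho$ is fixed and candidates are scored without running sweeps.

Hold $w$ at the indicator of a set $T$ and maximize the lower bound over $(\mu,\Sigma)$. Up to a constant, this gives (Appendix A)
$$
\begin{aligned}
F(T,\tau)={}&(A+\tfrac n2)\log\tau-B\tau-\tfrac12\min_x\big\{\tau\|y-X_Tx\|^2+\|x\|^2/\sigma_\beta^2\big\}\\
&-\tfrac12\log\det(I+\tau\sigma_\beta^2X_T^\top X_T)+\lambda|T|.
\end{aligned}
$$

**Algorithm 2.** *Begin with $T=\emptyset$.*

1. Choose $\tau_T$ to maximize the univariate function $F(T,\cdot)$.
2. Among the $p$ sets obtained by adding or deleting one index, choose $T'$ to maximize $F(T',\tau_T)$.
3. If $F(T',\tau_T)>F(T,\tau_T)$, move to $T'$ and return to step 1. Otherwise run Algorithm 1 with $w^{(1)}$ the indicator of $T$ and $\tau^{(0)}=\tau_T$.

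**Main Result 4** (Proof in Appendix B.4). *Put $\Lambda=-\lambda+\frac12\log n$ and*
$$
s_*=s\log\Big(e+\frac{n+\|X\beta_0\|^2}{s\Lambda}\Big).
$$
*Suppose $m$ satisfies $s_*=o(m)$ and $m\Lambda=o(n)$, and let $\kappa=\min_{1\le|T|\le m}\lambda_{\min}(R_{TT})$. Assume (A1)–(A4) with $K=\nu/\kappa$. Then, with probability tending to one, the search stops at $S$ after $O(s_*)$ moves. The ensuing run of Algorithm 1 has the oracle property.*

**Remark:** The algorithm does not use $m$, $s$ or $\sigma_0$. We always have $s_*=O(s\log n)$. If $\|X\beta_0\|^2=O(n)$, an $m$ with the two required growth rates exists whenever $s\Lambda=o(n)$.

The constants in (A4) are best possible when $K\to1$.

**Corollary 2** (Proof in Appendix B.5). *Let $X$ have independent $N(0,1)$ entries, and let (A1) hold with Gaussian errors. Suppose $p\to\infty$, $1\le|S|\le p/2$, $s\log p=o(n)$ and $\|\beta_0\|=O(1)$. Fix $\delta\in(0,1)$ and put*
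$$
\beta_*=\sigma_0\big(\sqrt{2\log p}+\sqrt{2\log s}\big)/\sqrt n.
$$
*If $\min_{j\in S}|\beta_{0j}|\ge(1+\delta)\beta_*$, the oracle property holds in each of these cases:*

1. *the full start, with $p=o(n)$ and $\lambda=-(1+\delta)\log p$;*
2. *the diffuse start, with $\|\beta_0\|\to0$ and $\lambda=-(1+\delta)\log p$;*
3. *Algorithm 2, with $p\ge\sqrt n$ and $\lambda=\frac12\log n-(1+\delta)\log p$.*

*If the nonzero coefficients equal $(1-\delta)\beta_*$, then for every estimator the worst-case probability of recovering $S$ tends to zero.*

## 5. Conclusion

The exponential selection rate found in [11] does not depend on the dimension being fixed. It holds for the original updates with $p$ far larger than $n$, and down to the optimal signal strength, provided the start is suitable. The full model ceases to be a suitable start at $p/n=1$.

We have not treated the boundary $p/n\to1$, the diffuse start under correlation, or data-driven tuning of $\rho$. We also do not claim that our values of $K$ are optimal when they stay above one.

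## Appendix A: Rescaled updates and derivation of Algorithm 2

Divide $y$ by $\sigma_0$ and replace $X$ by $Z$. The errors now have variance one. The true coefficients become $b_j=\|X_j\|\beta_{0j}/\sigma_0$, and the prior variances become $v_j=\sigma_\beta^2\|X_j\|^2/\sigma_0^2\asymp n$. Also $\tau$ becomes $\sigma_0^2\tau$ and $B$ becomes $B/\sigma_0^2$, while $w$ and $\eta$ are unchanged. We keep the other symbols and use this scale except in Appendices B.2 and B.5.

With $V=\operatorname{diag}(v_j)$, one cycle maps $(w,\tau)$ to $(w',\tau')$ through
$$
H=WRW+W(I-W)+(\tau V)^{-1},\qquad\Sigma=(\tau H)^{-1},\qquad\mu=H^{-1}WZ^\top y,\tag{1}
$$
$$
\frac{2A+n}{\tau'}=2B+\|y-ZW\mu\|^2+\sum_jw_j(1-w_j)\mu_j^2+\frac1\tau\sum_j\Big(1-\frac{\Sigma_{jj}}{v_j}\Big),\tag{2}
$$
$$
\eta_j=\lambda+\tau'\{\tfrac12\mu_j(2\psi_j-\mu_j)-Q_j\},\tag{3}
$$
where
$$
\psi_j=Z_j^\top y-\sum_{k\ne j}R_{jk}w_k^*\mu_k,\qquad Q_j=\tfrac12\Sigma_{jj}+\sum_{k\ne j}R_{jk}w_k^*\Sigma_{kj}.
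$$
Since $(H^{-1})_{jj}\ge1/H_{jj}$ and $\Sigma\preceq V$,
$$
(\tau w_j+1/v_j)^{-1}\le\Sigma_{jj}\le v_j.\tag{4}
$$

Now let $w$ be the indicator of $T$. The optimal $\mu$ vanishes off $T$. For such $\mu$, the lower bound is, up to a constant,
$$
\Phi(\mu,\tau)+\tfrac12\{\log\det(\Sigma V^{-1})-\tau\operatorname{tr}(H\Sigma)+p\}+\lambda|T|,
$$
where
$$
\Phi(x,\tau)=(A+\tfrac n2)\log\tau-\tau\big(B+\tfrac12\|y-Zx\|^2\big)-\tfrac12x^\top V^{-1}x.
$$
Substituting the maximizers (1) gives $F(T,\tau)$.

Let $r_T=y-Z\mu$ be the corresponding residual. For $j\notin T$, block inversion gives the following standard formula (compare [14]):
$$
F(T\cup\{j\},\tau)-F(T,\tau)=\lambda-\tfrac12\log(\tau v_jd)+\frac{\tau(Z_j^\top r_T)^2}{2d}.\tag{5}
$$
Here $d$ is the Schur complement of the $T$ block in the restriction of $R+(\tau V)^{-1}$ to $T\cup\{j\}$. The coefficient of $j$ in the enlarged fit is $Z_j^\top r_T/d$. If $|T|<m$, then $\kappa\le d\le1+1/(\tau v_j)$.

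Finally, $F(T,\tau)\to-\infty$ as $\tau\to0$ or $\infty$, so $\tau_T$ exists. Setting the derivative to zero yields
$$
2A+n-|T|\le\tau_T(2B+\|r_T\|^2)\le2A+n.\tag{6}
$$

## Appendix B: Proofs

Until Appendix B.2, and in Appendices B.3 and B.4, we assume (A1)–(A4). In particular $\log p\le\Lambda$.

**Definition:** For bounded $K_1\ge1$, a random vector $\xi\in\mathbb R^p$ is *$K_1$-regular* if, for $J=S$ and $J=N$,
$$
\sum_{j\in J}\exp\{\xi_j^2/(2K_1^2)\}\le|J|e^{o_p(\Lambda)}.
$$

For nonempty $J$, regularity implies
$$
\max_{j\in J}|\xi_j|\le K_1\sqrt{2\log|J|}+o_p(\sqrt\Lambda),\qquad\sum_{j\in J}e^{\xi_j^2/2}\le|J|^{K_1^2}e^{o_p(\Lambda)}.\tag{7}
$$
It is preserved by increasing $K_1$, multiplying by $1+o_p(1)$, adding uniformly bounded terms, and taking the entrywise maximum of the absolute values of two regular vectors.

**Lemma 1.** *The vector $\xi$ is $K_1$-regular if $\mathbb Ee^{x\xi_j}\le e^{K_1^2x^2/2}$ for all $j$ and $x$. The same holds if $p$ is bounded and $\xi=O_p(1)$.*

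**Proof of Lemma 1:** For $0<\theta<1$, integrating the moment bound against a normal density gives $\mathbb E\exp\{\theta\xi_j^2/(2K_1^2)\}\le(1-\theta)^{-1/2}$. Hence
$$
\sum_Je^{\xi_j^2/(2K_1^2)}\le\Big(\sum_Je^{\theta\xi_j^2/(2K_1^2)}\Big)^{1/\theta}=O_p(|J|^{1/\theta}).
$$
The first claim follows because $\log|J|\le\Lambda\to\infty$ and $\theta$ is arbitrary. The second is immediate from $\Lambda\to\infty$. □

From here on we work on events of probability tending to one on which the finitely many $o_p$ terms are bounded by nonrandom sequences of the same order. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over coordinates, cycles and models.

**Lemma 2.** *Let $\xi$ be $K_1$-regular, with $K_1^2\log s\le\Lambda$. Suppose $|a_j|\ge(1+\delta)(\sqrt{2\Lambda}+K_1\sqrt{2\log s})$ for $j\in S$, and put $c_0=\delta^2/\{16(1+\delta)^2\}$. Then $|\xi_j|\le|a_j|/2$ on $S$, and*
$$
\sum_{j\in S}\exp\{\Lambda-\tfrac12(|a_j|-|\xi_j|)^2+c_0a_j^2\}\le e^{-c_0\Lambda}.
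$$

**Proof of Lemma 2:** Put $a=\sqrt{2\Lambda}$, $d=K_1\sqrt{2\log s}\le a$ and $x_j=\min(|\xi_j|,d)$. By (7), $|\xi_j|\le x_j+o(a)$, which gives the first claim. Since $|a_j|-a-d\ge4\sqrt{c_0}|a_j|$, we also have
$$
|a_j|-|\xi_j|\ge a+(d-x_j)+2\sqrt{c_0}|a_j|.
$$
Squaring and using $2a(d-x_j)\ge d^2-x_j^2$ gives
$$
(|a_j|-|\xi_j|)^2\ge2\Lambda+d^2-\xi_j^2+4c_0a_j^2.
$$
As $a_j^2\ge2\Lambda$, the sum in the lemma is at most $e^{-2c_0\Lambda}\sum_Se^{(\xi_j^2-d^2)/2}$. By (7) this is at most $e^{-2c_0\Lambda+o(\Lambda)}$. □

Let $\hat b$ be the least squares fit on $S$, extended by zeros. Put $r=y-Z\hat b$ and $z=Z^\top r$, so that $z_S=0$.

**Result 1.** *Suppose $K\ge\{1-o(1)\}\nu\lambda_{\min}(R_{SS})^{-1/2}$. Then $z$ is $\nu$-regular and $\hat b-b$ is $K$-regular. Moreover, $\|r\|^2=n+o(n)$, $\|y\|+\|\hat b\|=o(n)$, $z_j^2\le C\Lambda$, $|\hat b_j|\le2|b_j|$, and*
$$
\sum_{j\in S}\exp(\Lambda-\hat b_j^2/2+c_0b_j^2)\le e^{-c_0\Lambda}.\tag{8}
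$$

**Proof of Result 1:** The entries of $z$ and $\hat b-b$ are linear forms in $\varepsilon$. Their coefficient vectors have norms at most $1$ and $\lambda_{\min}(R_{SS})^{-1/2}$, respectively. Apply Lemma 1, (7), and Lemma 2 with $a_j=b_j$.

The nonnegative variable $\|\varepsilon\|^2-\|r\|^2$ has mean $|S|=o(n)$, so $\|r\|^2=n+o(n)$. Finally, (A2) gives $\|y\|=o(n)$. Boundedness of $K$ gives $\lambda_{\min}(R_{SS})\ge c$, and hence $\|\hat b\|\le C\|y\|$. □

We measure distance from the true model by
$$
D(w)=\Lambda\sum_{j\in N}w_j+\sum_{j\in S}b_j^2(1-w_j).
$$
This dominates $\|w-\gamma_0\|_1$. The next result replaces the requirement in [11] that each coordinate error be $o_p(1/n)$.

**Result 2.** *Under the condition of Result 1, suppose that $D(w^{(t_0)})\le e^{-c_1\Lambda}$ and $c\le\tau^{(t_0-1)}\le C$, where $t_0\in\{1,2\}$ and $c_1>0$ is fixed. Then the oracle property holds.*

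**Proof of Result 2:** We may assume $c_1<c_0$. Consider any cycle with $D(w)\le e^{-c_1\Lambda}$ and $c\le\tau\le C$. Put
$$
u=\sum_Nw_j,\qquad M=\min(1/u,n),\qquad |x|_H^2=x^\top Hx.
$$
Then $u=o(1)$ and $M/\Lambda\to\infty$.

*Step 1: the mean.* By (1), $\|ZWx\|\le|x|_H$ and $\sum_Nw_jx_j^2\le2|x|_H^2$. Thus
$$
\|Z_NW_Nx_N\|\le\sum_Nw_j|x_j|\le\sqrt{2u}\,|x|_H.
$$
The triangle inequality and $\lambda_{\min}(R_{SS})\ge c$ give
$$
\|Z_SW_Sx_S\|+\|x_S\|\le C|x|_H.\tag{9}
$$

Let $\Delta=\mu-\hat b$ and $f=(I-W)\hat b$. The vector $f$ is supported on $S$, and $\|f\|_1\le D(w)$. From $Z^\top y=R\hat b+z$ we obtain
$$
H\Delta=WRf-Wf+Wz-(\tau V)^{-1}\hat b.
$$
Multiply by $\Delta^\top$ and use the preceding bounds to get
$$
|\Delta|_H\le C\Big\{\|f\|_1+\Big(\sum_Nw_jz_j^2\Big)^{1/2}+\|\hat b\|/n\Big\}=o(1).
$$
Since $y-ZW\mu=r+Zf-ZW\Delta$, it follows that
$$
\|\mu_S-\hat b_S\|=o(1),\qquad\sum_Nw_j\mu_j^2=o(1),\qquad\|y-ZW\mu-r\|=o(1).\tag{10}
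$$

For $j\in N$, put
$$
\pi_j=\frac{w_j}{w_j(1-w_j)+1/(\tau v_j)}\le\min(2,Cnw_j).
$$
Row $j$ of (1) reads $\mu_j=\pi_jZ_j^\top(y-ZW\mu)$. Likewise, if $x$ is column $k\ne j$ of $\Sigma$, then $x_j=-\pi_jZ_j^\top ZWx$ and $|x|_H^2=\Sigma_{kk}/\tau$. Therefore
$$
|\mu_j|\le C\pi_j\sqrt\Lambda,\qquad|\Sigma_{jk}|\le C\pi_j\sqrt{\Sigma_{kk}}\qquad(j\in N,\ k\ne j).\tag{11}
$$

*Step 2: the precision.* We have $r^\top Zf=0$, and Cauchy–Schwarz gives $z^\top W\Delta=o(1)$. Hence $\|y-ZW\mu\|^2=\|r\|^2+o(1)$. The first sum in (2) is $o(1)$, by (10) and $D(w)=o(1)$. By (4), the second sum lies between $0$ and $s+Cnu$. Thus
$$
(2A+n)/\tau'=\|r\|^2+O(s+nu),\qquad\tau'=1+o(1).\tag{12}
$$

*Step 3: the sweep.* Suppose inductively that $D(w^*)\le2e^{-c_1\Lambda}$ when coordinate $j$ is reached. By (10) and (11),
$$
\|Z(W^*-W)\mu\|\le\sum_k|w_k^*-w_k||\mu_k|\le C\{D(w)+D(w^*)\}=o(1),
$$
where $W^*=\operatorname{diag}(w^*)$. Consequently
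$$
\psi_j=Z_j^\top(y-ZW^*\mu)+w_j^*\mu_j=z_j+\hat b_j+o(1).
$$

To bound $Q_j$, let $x$ be column $j$ of $\Sigma$. By (9) and $\|w^*-w\|_1=o(1)$, we have $\|Z_SW_S^*x_S\|+\|x_S\|\le C\sqrt{\Sigma_{jj}}$. This controls the terms with $k\in S\setminus\{j\}$, and (11) controls those with $k\in N\setminus\{j\}$. We obtain
$$
|Q_j-\Sigma_{jj}/2|\le C\sqrt{\Sigma_{jj}}.
$$

For $j\in S$, (9) gives $\Sigma_{jj}\le C\sqrt{\Sigma_{jj}}$, so $Q_j=O(1)$. Since $|b_j|\to\infty$, (3) becomes
$$
\eta_j=\lambda+\tau'\hat b_j^2/2+o(|b_j|).\tag{13}
$$
Using $1-\operatorname{expit}(\eta)\le e^{-\eta}$ and $-\lambda\le\Lambda$, we find
$$
b_j^2(1-w_j')\le\exp\{\Lambda-\hat b_j^2/2+o(b_j^2)\}.\tag{14}
$$
By (8), these bounds sum to at most $e^{-c_0\Lambda}$, and each is at most $e^{-c_0b_j^2/2}$.

For $j\in N$, (4) gives $\Sigma_{jj}\ge cM$, whereas $\mu_j(2\psi_j-\mu_j)\le\psi_j^2=O(\Lambda)=o(M)$. Hence $w_j'\le e^{-\Sigma_{jj}/3}$. As $\log p=o(M)$, these bounds sum to at most $e^{-c_2M}$, for a fixed $c_2\in(0,2]$.

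The updated coordinates therefore contribute at most $e^{-c_0\Lambda}+\Lambda e^{-c_2M}\le e^{-c_1\Lambda}$ to $D(w^*)$. This closes the induction within the sweep and gives $D(w')\le e^{-c_1\Lambda}$. Together with (12), it also closes an induction over cycles. Part (a) follows.

*Step 4: the exponential regime.* With subscripts denoting cycles, Step 3 gives $u_{t+1}\le e^{-c_2M_t}$. The numbers $x_t=c_2M_t/2$ are uniformly large, so
$$
x_{t+1}\ge\min(e^{x_t},c_2n/2).
$$
Thus $M_t=n$ for $t\ge2+\log^*n$. If $\Lambda\ge c\log n$, then $M_2\ge n^c$ and $M_t=n$ for $t\ge3$. In either case $u_t\le e^{-c_2n}$ for $t\ge t_n$.

For such $t$, (4) and (11) give the exponential bounds on $\mu_N$ and $\Sigma$ in (c). Since $\sum_kw_k^*\le s+1$, they also give $\eta_j=\lambda-\tau'v_j/2+o(1)$ on $N$. With (13) and (14), this proves (b).

It remains to treat $\Sigma_{SS}$, for which
$$
(\tau\Sigma_{SS})^{-1}=H_{SS}-H_{SN}H_{NN}^{-1}H_{NS}.
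$$
For $x\in\mathbb R^{|S|}$ we have $\|Z_S(I-W_S)x\|\le D(w)\|x\|$. Hence $x^\top H_{SS}x=\{1+o(1)\}x^\top R_{SS}x$. Since $H_{NN}\succeq W_N(I-W_N)+(\tau V_N)^{-1}$,
$$
x^\top H_{SN}H_{NN}^{-1}H_{NS}x\le\sum_Nw_j\pi_j(Z_j^\top Z_SW_Sx)^2\le2u\|Z_SW_Sx\|^2.
$$
Thus $\Sigma_{SS}=\{1+o(1)\}(\tau R_{SS})^{-1}$. Equations (10) and (12) complete (c). □

The following result shows when one sweep reaches the region covered by Result 2.

**Result 3.** *Let $\Lambda=-\lambda$ and $\tau^{(1)}=\tau_*+o(1)$, with $c\le\tau_*\le C$. Let $\xi$ be nonnegative and $K_0$-regular, where*
$$
K\ge\max(K_0,\ K_0\sqrt{\tau_*},\ 1/\sqrt{\tau_*}).
$$
*Suppose that in the first cycle $|\mu_j-b_j|\le\xi_j$ and $Q_j=O(1)$ for all $j$. Suppose also that $|2\psi_j-\mu_j-b_j|\le\xi_j+o(1)|b_j|$ whenever*
$$
\sum_{k<j}|w_k^*-\gamma_{0k}||\mu_k|\le1.\tag{15}
$$
*Then $D(w^{(2)})\le e^{-c\Lambda}$.*

**Proof of Result 3:** The vector $\sqrt{\tau_*}\xi$ is $K_1$-regular, with
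$$
K_1=\max(1,K_0\sqrt{\tau_*})\le K\min(1,\sqrt{\tau_*}).
$$
Hence Lemma 2 applies to it with $a_j=\sqrt{\tau_*}b_j$. In particular $\xi_j\le|b_j|/2$ on $S$. As long as (15) holds, (3) gives
$$
\begin{aligned}
w_j^{(2)}&\le\exp\{-\Lambda+\tau_*\xi_j^2/2+o(\Lambda)\},&&j\in N,\\
b_j^2(1-w_j^{(2)})&\le\exp\{\Lambda-\tau_*(|b_j|-\xi_j)^2/2+o(b_j^2)\},&&j\in S.
\end{aligned}
$$
By (7) and (A4), the first bounds sum to at most $p^{K^2}e^{-\Lambda+o(\Lambda)}\le e^{-c\Lambda}$. By Lemma 2, the second sum to at most $e^{-c_0\Lambda}$.

Since $|\mu_k|\le C\sqrt\Lambda$ on $N$ and $|\mu_k|\le2|b_k|$ on $S$, the left side of (15) is $o(1)$ at the next coordinate. Induction on $j$ completes the proof. □

### B.1. Proof of Main Result 1

Boundedness of $K$ places the eigenvalues of $R$ in $[c,C]$. Since $p\le n$, we also have $c\le\tau_*\le C$. The full least squares estimate is $b+\zeta$, where $\zeta=R^{-1}Z^\top\varepsilon$, and its norm is at most $C\|y\|=o(n)$.

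In the first cycle $\|\Sigma\|=O(1)$, so $Q_j=O(1)$ by Cauchy–Schwarz. The vectors
$$
\mu-b-\zeta=-\Sigma V^{-1}(b+\zeta),\qquad Z^\top(y-Z\mu)=(\tau^{(0)}V)^{-1}\mu
$$
both have norm $o(1)$.

Let $P$ be the projection onto the column space of $Z$. Then $\varepsilon^\top(I-P)\varepsilon=n-p+o_p(n)$. Indeed, the diagonal part obeys the weak law with bounded weights, and the off-diagonal part has variance at most $2n$. The last term of (2) is $p/\tau^{(0)}+O(1)$. Thus $\tau^{(1)}=\tau_*+o(1)$.

At coordinate $j$ of the first sweep,
$$
\psi_j=Z_j^\top(y-Z\mu)+\mu_j+\sum_{k<j}R_{jk}(1-w_k^*)\mu_k.
$$
Under (15), it follows that
$$
2\psi_j-\mu_j=b_j+\zeta_j'+O(1),\qquad\zeta_j'=\zeta_j+2\sum_{k<j,\,k\in N}R_{jk}\zeta_k.
$$
Given $X$, both $\zeta_j$ and $\zeta_j'$ are fixed linear forms in $\varepsilon$. Their coefficient vectors have norm at most $K_0/\nu$, where
$$
K_0=\nu(1+2\|R-I\|)\lambda_{\min}(R)^{-1/2}.
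$$
By Lemma 1, $\xi_j=\max(|\zeta_j|,|\zeta_j'|)+C$ defines a $K_0$-regular vector. Apply Result 3, and then Result 2 with $t_0=2$. □

### B.2. Proof of Main Result 2

We use the original scale. Put $U=\max(1/\tau^{(0)},2B/A)$. The denominator in step 3 of Algorithm 1 is at least $2B$, so $\tau^{(t)}\le Cn$ for all $t$.

Suppose $1/U\le\tau\le Cn$, and first evaluate the updates at $w=w^*=\mathbf 1$. If $P$ is the projection onto the row space of $X$, then $\Sigma\succeq\sigma_\beta^2(I-P)$. The Sherman–Morrison formula gives
$$
1-P_{jj}=\{1+X_j^\top(X_{-j}X_{-j}^\top)^{-1}X_j\}^{-1}\ge c.
$$
The residual $y-X\mu=(I+\tau\sigma_\beta^2XX^\top)^{-1}y$ has norm $o(1)$, and $\operatorname{tr}(X^\top X\Sigma)\le n/\tau$. Hence
$$
(2A+n)/\tau'\le2B+nU+o(1).\tag{16}
$$
Using $\tau X^\top(y-X\mu)=\mu/\sigma_\beta^2$ and $\tau X^\top X\Sigma=I-\Sigma/\sigma_\beta^2$, we also get
$$
\frac{\eta_j-\lambda}{\tau'}=\Big(\frac{\|X_j\|^2}2+\frac1{\tau\sigma_\beta^2}\Big)(\mu_j^2+\Sigma_{jj})-\frac1\tau\ge c_3n\tag{17}
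$$
for a fixed $c_3>0$.

Put $c'=c_3/(2U)$, and now let all entries of $w$ and $w^*$ be at least $1-e^{-c'n}$. We have $\|\Sigma\|\le\sigma_\beta^2$ for every $w$. The identity $\Sigma_1-\Sigma_2=\Sigma_1(\Sigma_2^{-1}-\Sigma_1^{-1})\Sigma_2$ therefore shows that $\Sigma$ differs from its value at $w=\mathbf 1$ by at most $(np)^Ce^{-c'n}$. A bound of the same form follows for $\mu$, and for the left sides of (16) and (17). It is $o(1)$ because $\log p=o(n)$.

Since $2AU\ge4B$, (16) now gives $\tau'\ge1/U$. Then (17) gives
$$
\eta_j\ge\lambda+\{c_3n-o(1)\}/U\ge c'n.
$$
The updated weight is again at least $1-e^{-c'n}$. Induction over coordinates and cycles proves the claim. □

### B.3. Proof of Main Result 3

We use the following bound [3, Theorem II.13]. For an $a\times k$ standard Gaussian matrix with $a\ge k$, and any $x>0$,
$$
\mathbb P\big(\text{all singular values lie in }[\sqrt a-\sqrt k-x,\ \sqrt a+\sqrt k+x]\big)\ge1-2e^{-x^2/2}.\tag{18}
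$$
As $s$ and $\log p$ are $o(n)$, it gives $\|X_j\|^2=n\{1+o(1)\}$ uniformly in $j$, and $\|R_{SS}-I\|=o(1)$.

Put $K_0^2=1+\|\beta_0\|^2/\sigma_0^2$ and $y_{(j)}=y-Z_jb_j$. The projection of $\varepsilon$ onto the columns of $Z_S$ has squared norm $o(n)$. Hence
$$
\|y\|^2=n\{K_0^2+o(1)\},\qquad\max_j\|y_{(j)}\|^2\le n\{K_0^2+o(1)\}.
$$

Let $\omega=(np)^{-2}$. In the first cycle $\|H/\omega-I\|\le C\omega p$. Therefore
$$
\|\mu-Z^\top y\|_1\le C\omega p^2\|y\|=o(1),\qquad\|\Sigma\|=O(\omega),\qquad Q_j=o(1).
$$
The right side of (2) is $2B+\|y\|^2+o(1)$, so $\tau^{(1)}=K_0^{-2}+o(1)$.

Let $\Pi_j=\sum_{k<j,\,k\in S}Z_kZ_k^\top$. The coordinates not yet updated contribute at most $\omega\|\mu\|_1=o(1)$ to $\psi_j$. Under (15) we thus have $\psi_j=Z_j^\top(I-\Pi_j)y+O(1)$. For $j\in S$, also $Z_j^\top\Pi_jZ_j\le\|R_{SS}-I\|^2=o(1)$. So $\mu_j=b_j+Z_j^\top y_{(j)}+o(1)$ and, under (15),
$$
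2\psi_j-\mu_j=\{1+o(1)\}b_j+Z_j^\top(I-2\Pi_j)y_{(j)}+O(1).
$$

The vector $Z_j$ is uniform on the sphere and independent of $(y_{(j)},\Pi_j)$. For any unit vector $x$ independent of $Z_j$, the variable $\sqrt nZ_j^\top x$ is symmetric, and its even moments are at most those of $N(0,1)$. It therefore satisfies the moment condition of Lemma 1 with $K_1=1$.

Since $\|I-2\Pi_j\|\le1+o(1)$, both $(Z_j^\top y_{(j)})_j$ and $(Z_j^\top(I-2\Pi_j)y_{(j)})_j$ are $K_0$-regular. Result 3 applies with $\tau_*=K_0^{-2}$, and Result 2 finishes the proof. □

### B.4. Proof of Main Result 4

Result 1 applies because $\kappa\le\lambda_{\min}(R_{SS})\le1$. Call $T$ *admissible* if $|T\cup S|\le m$. Put $G(T)=F(S,\tau_S)-F(T,\tau_T)$. Let $g(T)$ be the largest increase in $F(\cdot,\tau_T)$ from adding an index of $S\setminus T$ or deleting an index of $T\setminus S$. Set $g(T)=0$ if no such move gives an increase.

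**Result 4.** *There are $c_4,C_1>0$ such that every admissible $T\ne S$ satisfies*
$$
g(T)\ge c_4\Lambda,\qquad\min\{G(T),n\}\le C_1\{sg(T)+(|T|+s)\Lambda\}.
$$
*Also $\tau_S=1+o(1)$ and $G(\emptyset)\le Cn\log(2+\|X\beta_0\|^2/n)$.*

**Proof of Result 4:** For admissible $T$, let $\mu=\mu(T)$ be the fit at $\tau=\tau_T$. Write $g=g(T)$, $\Delta=\mu-\hat b$ and $E=\|Z\Delta\|^2$. Then $E\ge\kappa\|\Delta\|^2$, and $\sqrt E=\|r-r_T\|\le2\|y\|=o(n)$. Furthermore,
$$
\|r_T\|^2=\|r\|^2+E-2z^\top\Delta,\qquad|z^\top\Delta|\le C\sqrt{|T|\Lambda E}.\tag{19}
$$
Since $m\Lambda=o(n)$, (6) and (19) imply
$$
1/\tau=\{1+o(1)\}(1+E/n).\tag{20}
$$
In particular $\tau\le1+o(1)$ and $\tau v_j\to\infty$, so $d\le1+o(1)$ in (5).

*A basic inequality.* We have $E=\Delta^\top(z-Z^\top r_T)$. For $j\in T$, we have $Z_j^\top r_T=\mu_j/(\tau v_j)$ and $-\Delta_j\mu_j\le-\Delta_j\hat b_j$. Using (20), $\|\hat b\|=o(n)$ and $\sqrt E=o(n)$,
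$$
-\sum_{j\in T}\Delta_jZ_j^\top r_T\le\frac{C\sqrt E\,\|\hat b\|}{\tau n}=o(1+E).
$$
Therefore
$$
E\le\sum_{T\setminus S}|z_j||\Delta_j|+\sum_{S\setminus T}|Z_j^\top r_T||\Delta_j|+o(1+E).\tag{21}
$$
Taking $T=S$ gives $\|\mu(S)-\hat b\|=o(1)$ and $\tau_S=1+o(1)$.

For $j\in S\setminus T$, (5) gives
$$
\tau(Z_j^\top r_T)^2\le\{2+o(1)\}(\Lambda+g).\tag{22}
$$
Applying Cauchy–Schwarz in (21), and then (20), yields
$$
\min(E,n)\le C\tau E\le C\{sg+(|T|+s)\Lambda\}.\tag{23}
$$

*The lower bound on $g$.* Suppose $T\ne S$ and $g<c_4\Lambda$, with $c_4<1$. Then (23) gives $E=o(n)$, so $\tau=1+o(1)$. For $j\in T\setminus S$, the gain from deleting $j$ is
$$
-\lambda+\tfrac12\log(\tau v_jd)-\tau d\mu_j^2/2\ge\Lambda-O(1)-\{1+o(1)\}\mu_j^2/2.
$$
Together with Result 1, (7) and (A4), this gives
$$
\Delta_j^2\ge\{2-o(1)\}(1-c_4)\Lambda,\qquad z_j^2\le\{2+o(1)\}\frac{\kappa^2\Lambda}{1+\delta}\qquad(j\in T\setminus S).
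$$
For $j\in S\setminus T$, the same three facts give
$$
|\Delta_j|=|\hat b_j|\ge\{1+\delta-o(1)\}\sqrt{2\Lambda}/\kappa.
$$
Choose $c_4$ small in terms of $\delta$. By these bounds and (22), every multiplier of $|\Delta_j|$ in (21) is at most $(1-c)\kappa|\Delta_j|$. Hence $E\le(1-c)E+o(1+E)$, so $E=o(1)$. But $T\ne S$ and the bounds on $\Delta_j$ force $E\ge c\Lambda$, a contradiction.

*The upper bound on $G$.* Put
$$
\Phi^*(x)=\max_\tau\Phi(x,\tau)=\text{const}-(A+\tfrac n2)\log(2B+\|y-Zx\|^2)-\tfrac12x^\top V^{-1}x.
$$
As $\lambda\le0$, we have $F(S,\tau_S)\le\Phi^*(\mu(S))$. The maximizer of $\Phi(\mu,\cdot)$ is bounded, by (19). Evaluating $F(T,\cdot)$ there and using Hadamard's determinant inequality gives $F(T,\tau_T)\ge\Phi^*(\mu)-C|T|\Lambda$.

The two quadratic prior terms differ by at most
$$
C\|\mu-\mu(S)\|\{\|\mu\|+\|\mu(S)\|\}/n=o(1+\sqrt E).
$$
Since $\|r_S\|\ge\|r\|$, (19) now gives
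$$
G(T)\le(A+\tfrac n2)\log\frac{2B+\|r_T\|^2}{2B+\|r\|^2}+C|T|\Lambda+o(1+\sqrt E)\le C\{E+(|T|+1)\Lambda\}.
$$
The second inequality and (23) prove the bound on $\min\{G(T),n\}$. The first, with $r_\emptyset=y$, proves the bound on $G(\emptyset)$. □

**Proof of Main Result 4:** A move toward $S$ preserves admissibility. Repeated use of Result 4 therefore shows that $G(T)>0$ for every admissible $T\ne S$. In particular, the search stops if it reaches $S$, and it cannot stop at any other admissible set.

Let $T_k$ be the model after $k$ moves, and put $G_k=G(T_k)$. Since $|T_k|\le k$, it is admissible for $k\le m-s$. In this range each move reduces $G_k$ by at least $g(T_k)$, and $2C_1(k+s)\Lambda<n$. While $G_k>2C_1(k+s)\Lambda$, Result 4 thus gives
$$
G_{k+1}\le G_k-\frac{\min(G_k,n)}{2C_1s}.
$$
By the bound on $G(\emptyset)$, this phase lasts at most
$$
Cs\Big\{\log\Big(2+\frac{\|X\beta_0\|^2}n\Big)+\log\frac n{s\Lambda}\Big\}=O(s_*)
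$$
moves. At its end $G_k=O(s_*\Lambda)$. Every further move gains at least $c_4\Lambda$, so $S$ is reached within another $O(s_*)$ moves. Because $s_*=o(m)$, the restriction $k\le m-s$ is never reached.

Algorithm 1 then starts with $D(w^{(1)})=0$ and $\tau^{(0)}=1+o(1)$. Apply Result 2 with $t_0=1$. □

### B.5. Proofs of the corollaries

**Proof of Corollary 1:** We have $s=o(n)$ and $\|X\beta_0\|^2=O_p(n\|\beta_0\|^2)=o_p(n^2)$. The column norm bounds follow from (18) and a union bound.

If $\limsup p/n<1$, then (18) places the eigenvalues of $R$ in $[c,C]$. Condition (A4) follows from $\log p=o(\Lambda)$ and $\Lambda=o(n)$, so Main Result 1 applies.

If $\liminf p/n>1$, note that the rows of $X_{-j}$ have covariance at least $cI$. By (18), $\lambda_{\min}(X_{-j}X_{-j}^\top)\ge cn$ except with probability $2e^{-cn}$. A union bound over $j$ verifies the remaining condition of Main Result 2. □

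**Proof of Corollary 2:** In cases 1 and 2 we have $K\to1$, using (18) in case 1. In case 3, $s_*\Lambda=o_p(n)$, so a suitable $m$ exists. Apply (18) with $x^2=4m\log p$, and take a union bound over sets of size at most $m$. This gives $\kappa\to1$.

In every case $\Lambda=(1+\delta)\log p$. Since $\sqrt{1+\delta}>1+\delta/3$, (A4) holds with $\delta/3$ in place of $\delta$. Main Results 1, 3 and 4 give the three assertions.

The converse follows from a standard exchange argument, included for completeness. Draw $S$ uniformly from the sets of size $s$, and give its coefficients the known value $\theta=(1-\delta)\beta_*$. The rule maximizing the probability of recovery minimizes the residual sum of squares over these candidates.

Given $\varepsilon$, the variables $X_k^\top\varepsilon/\|\varepsilon\|$ are independent standard normals. Let $i$ minimize them over $S$, and let $j$ maximize them over $N$. Then $\varepsilon^\top(X_j-X_i)=n\beta_*\{1+o_p(1)\}$. Also $\|X_k-X_l\|^2=2n\{1+o_p(1)\}$ uniformly over $k\ne l$. Exchanging $i$ for $j$ changes the residual sum of squares by
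$$
\theta^2\|X_i-X_j\|^2-2\theta\varepsilon^\top(X_j-X_i)=-2n\theta\beta_*\{\delta+o_p(1)\}.
$$
This is negative with probability tending to one, so the optimal rule fails. The worst-case probability of recovery for any estimator is at most its average under this prior, and hence tends to zero. □
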